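\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbf{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}

\title{Absolute $k$-extendibility and compatibility of weakly correlated quantum marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which spectra force a bipartite quantum state to be $k$-extendible, whatever its eigenvectors. For $k\geq2$ and in all finite dimensions, it suffices that the ratio of the extreme eigenvalues be at most $(\sqrt k+1)/(\sqrt k-1)$. This is the best dimension-independent constant. For fixed $k$ and large dimensions, the condition is also necessary, up to an arbitrarily small loss and a vanishing fraction of the eigenvalues. In particular, random-induced states on $\C^d\otimes\C^d$ become absolutely $k$-extendible at an environment dimension asymptotic to $(\sqrt k+\sqrt{k-1})^2d^2$. We then show that the scale $1/\sqrt k$ survives when both parties are extended. This comes from a general result on the quantum marginal problem. On a triangle-free graph, locally consistent two-body states with $(1-\e_{uv})\rho_u\otimes\rho_v\leq\rho_{uv}\leq(1+\e_{uv})\rho_u\otimes\rho_v$ are the marginals of a global state as soon as $\sum_u\e_{uv}^2\leq1/25$ at each vertex $v$. Neither the local dimensions nor the number of sites enter, and the statement fails whenever one of these sums is allowed to exceed $1$. The proof rounds a bosonic Gaussian state by local channels.
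\end{abstract}

\maketitle

\section{Introduction}

A state $\rho$ on $\A\otimes\B$ is \textit{$k$-extendible} if some state on $\A\otimes\B_1\otimes\cdots\otimes\B_k$ has marginal $\rho$ on each pair $\A\B_j$. Averaging makes the extension permutation-invariant. These conditions form a complete hierarchy of separability tests \cite{DPS}.

Lancien \cite{Lan} studied their strength in random directions. The support function of the set of $k$-extendible states at $M$ is governed by $M_1+\cdots+M_k$, where $M_j$ denotes $M$ acting on $\A\B_j$. For Gaussian and Wishart matrices, she found that the $M_j$ behave as free random variables. She deduced that on $\C^d\otimes\C^d$ this set has mean width asymptotic to $2/(\sqrt k\,d)$, and that random-induced states with environment dimension $cd^2$ are typically not $k$-extendible when $c<(k-1)^2/4k$.

Freeness is a feature of random eigenvectors. Other eigenvectors might make the $M_j$ conflict more, and thus make a state with the same spectrum harder to extend. How much harder can it get?

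\begin{definition}
A state $\rho$ on $\A\otimes\B$ is absolutely $k$-extendible if $U\rho U^\dagger$ is $k$-extendible for every unitary $U$ on $\A\otimes\B$.
\end{definition}

The analogous notions for separability, the PPT criterion and the reduction criterion have been much studied \cite{GB,Hil,JLNR}. The closest result concerns the condition number $\kappa(\rho)=\lambda_{\max}(\rho)/\lambda_{\min}(\rho)\in[1,\infty]$. By \cite{KBNKB}, the bound $\kappa(\rho)\leq(d+1)/(d-1)$, with $d$ the smaller local dimension, is a tight sufficient condition for absolute separability. This bound tends to $1$ as $d$ grows. For $k$-extendibility, cloning gives the dimension-free bound $k/(k-1)$ (see Section \ref{sec:misc}). We are not aware of earlier work on absolute $k$-extendibility itself.

Our first result, Theorem \ref{th:abs}, is that for $k\geq2$ the optimal dimension-free bound is
\[ \kappa_k=\frac{\sqrt k+1}{\sqrt k-1}. \]
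Moreover, for fixed $k$ in high dimension, nothing in the spectrum matters beyond the ends of its bulk and a few outliers. In the worst case the $M_j$ almost anticommute. We realise this case with a version of the GUE whose entries are fermionic. Section \ref{sec:comparison} derives sharp consequences for channels and for random-induced states.

Our second result concerns extensions of both parties, and more generally marginals prescribed on the edges of a triangle-free graph. Theorem \ref{th:graph} determines, within a factor $5$, which patterns of correlation strengths guarantee compatibility in all dimensions. Up to this factor, the only obstruction is monogamy at a single vertex. Section \ref{sec:two-sided} applies this to two-sided extendibility and to two-local Hamiltonians. Table \ref{table} collects the spectral criteria obtained.

\begin{table}[h]
\caption{Largest condition number guaranteeing a property in all dimensions ($k\geq2$)}
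\label{table}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Bose-symmetric $k$-extendibility & between $\frac{k}{k-1}$ and $\frac{k+1}{k-1}$ & Section \ref{sec:misc}\\
\hline
$k$-extendibility & exactly $\kappa_k$ & Theorem \ref{th:abs}\\
\hline
$k$-extendibility on both sides at once & between $1+\frac1{11\sqrt k}$ and $\kappa_k$ & Theorem \ref{th:two-sided}\\
\hline
\end{tabular}
\end{table}

Several earlier ideas are used. The condition $\sum_j\e_j^2\leq1$ is known to govern the joint measurability of noisy binary measurements, with anticommuting observables as the worst case \cite{PSS,BN}; see also the three-qubit example in \cite{LZ}. That setting corresponds to a star whose leaves are classical bits. Its extremal examples need a different state on each edge, and each of them is separable, so they give no obstruction to $k$-extendibility. Our explicit extensions on stars are relatives of the Jordan product of channels \cite{GPS}. On larger graphs, known sufficient conditions for compatibility include Markov-type assumptions \cite{Kim}, which we do not make. The classical model for our second result is Shearer's bound on cuts in triangle-free graphs \cite{She}, and its proof by Gaussian rounding \cite{CKLMST}. Truncating an ideal solution and then absorbing the error is a standard route to Khintchine inequalities, as in \cite{HaM}.

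Appendix \ref{app:wick} contains the moment computation for fermionic matrices, and Appendix \ref{app:gauss} the computation for bosonic Gaussian states.

\subsection*{Notation}
All systems are finite-dimensional, except for auxiliary Fock spaces. We write $\|\cdot\|$ for the operator norm and $\tau$ for the normalised trace. The $i$-th largest and $i$-th smallest eigenvalues are $\lambda_i^\downarrow$ and $\lambda_i^\uparrow$. Tensor factors equal to the identity are usually omitted.

Suppose that each system $v$ carries an invertible reference state $\sigma_v$, and let $\sigma=\bigotimes_v\sigma_v$. The \textit{density} of an operator $\rho$ is the operator $D$ such that $\rho=\sigma^{1/2}D\sigma^{1/2}$. Put $\varphi_v=\tr(\sigma_v\,\cdot)$, and let $E_v$ apply $\varphi_v$ to the factor $v$. Then $\tr_v\rho$ has density $E_vD$. The map $E_v$ is unital and completely positive, and it commutes with left and right multiplication by operators acting trivially on $v$. An operator $X$ on two systems $u,v$ is \textit{centred} if $E_uX=E_vX=0$.

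\subsection*{Preliminary technical lemma}

\begin{lemma}\label{lem:square}
Let $Z$ be Hermitian on $\A\otimes\B$. Set $\Var(Z)=E_\B(Z^2)-(E_\B Z)^2$ and $V=\sum_{j=1}^kZ_j-(k-1)E_\B Z$. Then
\[ E_{\B_2}\cdots E_{\B_k}(V^2)=Z_1^2+(k-1)\Var(Z), \]
and $\Var(Z)\leq\|Z-\alpha\Id\|^2\,\Id$ for every real $\alpha$.
\end{lemma}

\begin{proof}
Write $V=Z_1+\sum_{j\geq2}(Z_j-E_\B Z)$. For $j\geq2$, the $j$-th summand is annihilated by $E_{\B_j}$, and no other summand acts on $\B_j$. All cross terms therefore vanish, and each square with $j\geq2$ contributes $\Var(Z)$. Finally, $\Var(Z)=\Var(Z-\alpha\Id)\leq E_\B((Z-\alpha\Id)^2)$.
\end{proof}

\section{Absolute $k$-extendibility}\label{sec:abs}

\subsection{An explicit extension}

The sufficient condition holds around every product state.

\begin{proposition}\label{prop:ext}
Let $k\geq2$. If a state $\rho$ satisfies $a\,\sigma_\A\otimes\sigma_\B\leq\rho\leq\kappa_ka\,\sigma_\A\otimes\sigma_\B$ for some states $\sigma_\A,\sigma_\B$ and some $a>0$, then $\rho$ is $k$-extendible.
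\end{proposition}

\begin{proof}
Restrict to the supports of $\sigma_\A$ and $\sigma_\B$, and use them as reference states. Some positive multiple $D$ of the density of $\rho$ has its spectrum in $[2k-2\sqrt k,\,2k+2\sqrt k]$. Hence $Z=(D-(k-1)\Id)^{1/2}$ has its spectrum in $[\sqrt k-1,\sqrt k+1]$, and $\Var(Z)\leq\Id$. With $V$ as in Lemma \ref{lem:square}, the operator
\[ V^2+(k-1)\big(\Id-\Var(Z)\big) \]
is positive and permutation-invariant. Its image under $E_{\B_2}\cdots E_{\B_k}$ is $Z^2+(k-1)\Id=D$. Up to normalisation, it is the density of an extension of $\rho$.
\end{proof}

\subsection{An operator-norm estimate}

For the converse, we need a single observable with eigenvalues mostly near $\pm1$ that almost anticommutes with its own copy on another $\B$ system.

\begin{proposition}\label{prop:anti}
For every $0<\delta<1$ there is an integer $N$ such that, for each $d_\B\geq N$, some Hermitian $X$ on $\C^N\otimes\C^{d_\B}$ satisfies
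\[ \|X\|\leq1,\qquad \tr_\B X=0,\qquad \tau(X^2)\geq1-\delta,\qquad \|X_1X_2+X_2X_1\|\leq\delta. \]
In particular, $\big\|\frac1k\sum_{j=1}^kX_j\big\|\leq\sqrt{1/k+\delta}$ for every $k$.
\end{proposition}

\begin{proof}
Let $b_1,\ldots,b_{m^2}$ be Hermitian $m\times m$ matrices that are orthonormal for $\tau$. Then $\sum_ab_a\otimes b_a=mF$, where $F$ is the swap. On $\C^N$ with $N=2^{m^2}$, take pairwise anticommuting Hermitian unitaries $\xi_0,\xi_1,\ldots,\xi_{m^2}$, and set
\begin{equation}\label{eq:G}
G=\frac1m\sum_{a=1}^{m^2}\xi_a\otimes b_a.
\end{equation}
The anticommutation relations give
\begin{equation}\label{eq:anti}
G_1G_2+G_2G_1=\frac2{m^2}\sum_a\Id\otimes b_a\otimes b_a=\frac2m\,F_{\B_1\B_2}.
\end{equation}
By Lemma \ref{lem:wick}, the spectral distribution of $G$ converges weakly, as $m\to\infty$, to the semicircle law $\mu$ on $[-2,2]$.

We now push the spectrum towards $\pm1$. Choose a real odd trigonometric polynomial $f(x)=\sum_rf_re^{irx}$ with $|f|\leq1$ and $\int f^2\,\mathrm d\mu>1-\delta/2$. A Fej\'er mean of $\operatorname{sgn}(\sin x)$ of high enough order will do. Put $L=\sum_r|rf_r|$. For Hermitian $H$ and arbitrary $Z$, differentiating $r\mapsto e^{irH}Ze^{irH}$ gives
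\[ \|Ze^{irH}-e^{-irH}Z\|\leq|r|\,\|ZH+HZ\|. \]
Since $f$ is odd, it follows that $\|Zf(H)+f(H)Z\|\leq L\|ZH+HZ\|$. Applying this twice and using \eqref{eq:anti}, we obtain
\[ \|f(G_1)f(G_2)+f(G_2)f(G_1)\|\leq2L^2/m. \]
Fix $m$ so large that $2L^2/m\leq\delta$, $\tau(f(G)^2)\geq1-\delta/2$ and $N\geq4m/\delta$.

Split $\C^{d_\B}$ into an even number of blocks of dimension $m$ and a remainder of dimension less than $2m$. Let $X$ equal $f(G)$ on half of the blocks, $-f(G)$ on the other half, and $0$ on the remainder. Then $\|X\|\leq1$, $\tr_\B X=0$ and $\tau(X^2)\geq(1-\delta/2)^2\geq1-\delta$. The anticommutator bound holds block by block. The last assertion follows from $\|\sum_jX_j\|^2\leq k+\binom k2\delta$.
\end{proof}

\subsection{Conclusion}

The observable above occupies a subspace of $\A$ of bounded dimension. It can therefore be used to test a small part of the spectrum of a large state.

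\begin{theorem}\label{th:abs}
Let $k\geq2$, and let $\rho$ be a state on $\C^{d_\A}\otimes\C^{d_\B}$.
\begin{enumerate}
\item If $\kappa(\rho)\leq\kappa_k$, then $\rho$ is absolutely $k$-extendible.
\item For each $\kappa>\kappa_k$ there is an integer $N=N(k,\kappa)$ with the following property. If $d_\A,d_\B\geq N$ and
\[ \lambda^\downarrow_{Nd_\B}(\rho)>\kappa\,\lambda^\uparrow_{Nd_\B}(\rho), \]
then $\rho$ is not absolutely $k$-extendible.
\item The state obtained from $\rho$ by giving each party a maximally mixed ancilla is absolutely $k$-extendible for all ancilla dimensions if and only if $\kappa(\rho)\leq\kappa_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (1) is Proposition \ref{prop:ext} with maximally mixed reference states.

For (2), put $\theta=\sqrt{1/k+\delta}$, with $\delta$ so small that $\theta<1-\delta$ and $(1-\delta+\theta)/(1-\delta-\theta)\leq\kappa$. Take $N$ and $X$ from Proposition \ref{prop:anti}, and let $W=\theta\Id-X$ on $\C^N\otimes\B$. We have $\tau(W)=\theta$ and
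\[ \tau|W|\geq-\tau(WX)=\tau(X^2)\geq1-\delta. \]
The positive and negative parts of $W$ have normalised traces $(\tau|W|\pm\theta)/2$, so $0<\tr W_+\leq\kappa\tr W_-$.

Embed $\C^N$ in $\A$ and extend $W$ by zero. As $\sum_jW_j\geq0$, every $k$-extendible state $\rho'$ satisfies $\tr(W\rho')\geq0$. Write $x=\lambda^\uparrow_{Nd_\B}(\rho)$ and $y=\lambda^\downarrow_{Nd_\B}(\rho)$, and choose an eigenbasis of $W$ in $\C^N\otimes\B$. It has $Nd_\B$ elements. Assign eigenvalues of $\rho$ that are at least $y$ to the basis vectors on which $W$ is negative, and eigenvalues that are at most $x$ to the others. Place the unused eigenvalues on the orthogonal complement. This defines a unitary conjugate $\rho'$ of $\rho$ with
\[ \tr(W\rho')\leq x\tr W_+-y\tr W_-\leq(\kappa x-y)\tr W_-<0. \]

For (3), maximally mixed ancillas do not change the condition number, so (1) gives sufficiency. If $\kappa_k<\kappa<\kappa(\rho)$, take $N$ as in (2), and add ancillas of dimension $Nd_\B$ to $\A$ and $N$ to $\B$. The second party now has dimension $Nd_\B$, and each eigenvalue has multiplicity at least $N^2d_\B$. Thus (2) applies.
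\end{proof}

\section{Discussion and comparison with random-induced states}\label{sec:comparison}

Theorem \ref{th:abs}(1) covers entangled states. On $\C^d\otimes\C^d$, the state proportional to $\Id-F/\sqrt k$ has condition number $\kappa_k$, and it is not PPT when $d>\sqrt k$.

The case $k=2$ has an operational meaning. A channel is antidegradable if and only if its Choi state is $2$-extendible with respect to the output \cite{ML}.

\begin{corollary}
A channel whose Choi matrix has condition number at most $3+2\sqrt2$ is antidegradable. No larger constant works in all dimensions.
\end{corollary}

\begin{proof}
We have $\kappa_2=3+2\sqrt2$. Conversely, let $1/\sqrt2<\e<1$, and take $X$ and $W$ as in the previous proof, with $k=2$. The state proportional to $\Id+\e X$ has a maximally mixed marginal on $\C^N$, so it is a Choi state. Its condition number is at most $(1+\e)/(1-\e)$. For small $\delta$ we have $\tau(W(\Id+\e X))\leq\theta-\e(1-\delta)<0$, so it is not $2$-extendible.
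\end{proof}

Let $\mu_{n,s}$ be the law of the marginal on $\C^n$ of a uniformly random pure state on $\C^n\otimes\C^s$. Such a marginal $\rho$ is a normalised Wishart matrix. We use two classical facts, both valid in probability when $n\to\infty$ and $s/n\to c\in(0,\infty)$ \cite[Chapters 3 and 5]{BS}. First, the spectral distribution of $n\rho$ converges to a law whose support has minimum $a_c=\max(0,1-c^{-1/2})^2$ and maximum $b_c=(1+c^{-1/2})^2$. Second, the extreme eigenvalues of $n\rho$ converge to $a_c$ and $b_c$.

\begin{theorem}\label{th:random}
Fix $k\geq2$ and put $c_k=(\sqrt k+\sqrt{k-1})^2$. Let $\rho\sim\mu_{d^2,s}$ on $\C^d\otimes\C^d$, with $d\to\infty$ and $s/d^2\to c\in(0,\infty)$. The probability that $\rho$ is absolutely $k$-extendible tends to $1$ if $c>c_k$, and to $0$ if $c<c_k$.
\end{theorem}

\begin{proof}
For $c>1$, the ratio
\[ \frac{b_c}{a_c}=\frac{c^{1/2}+c^{-1/2}+2}{c^{1/2}+c^{-1/2}-2} \]
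is strictly decreasing in $c$. It equals $\kappa_k$ at $c_k$, because $c_k^{1/2}+c_k^{-1/2}=2\sqrt k$. If $c>c_k$, apply Theorem \ref{th:abs}(1). If $c<c_k$, choose $\kappa>\kappa_k$, $x>a_c$ and $y<b_c$ with $y>\kappa x$. With high probability, a fixed positive fraction of the $d^2$ eigenvalues of $d^2\rho$ lies below $x$, and another lies above $y$. Since $Nd=o(d^2)$, Theorem \ref{th:abs}(2) applies.
\end{proof}

In \cite[Section 9.2]{Lan}, typical $k$-extendibility was obtained for $s\geq Ckd^2\log^2d$. Since $c_k<4k$, an environment of dimension $4kd^2$ suffices, even if the eigenvectors are then changed adversarially. Combined with the lower bound $(k-1)^2d^2/4k$ of \cite{Lan}, this shows that the worst eigenvectors cost at most a constant factor in $s$. Separability behaves differently: it sets in at $s$ of order $d^3$ up to logarithms \cite{ASY}, while even the absolute PPT property needs order $d^4$ \cite{CNY}.

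\section{Compatibility of weakly correlated marginals}\label{sec:graph}

\subsection{Strategy}

Consider a finite simple graph with a Hilbert space $\mathrm H_v$ at each vertex. A family of states $\rho_e$ on its edges is \textit{locally consistent} if all the edges at a vertex $v$ induce the same state $\rho_v$. It is \textit{compatible} if some state on $\bigotimes_v\mathrm H_v$ has all the $\rho_e$ as marginals.

\begin{definition}
The correlation strength $\psi(\rho_{uv})$ of a bipartite state is the least $\e\geq0$ such that
\[ (1-\e)\,\rho_u\otimes\rho_v\leq\rho_{uv}\leq(1+\e)\,\rho_u\otimes\rho_v. \]
\end{definition}

This is the quantum form of the $\psi$-mixing coefficient. Restrict each $\mathrm H_v$ to the support of $\rho_v$, and take $\rho_v$ as reference state. Then $\rho_e$ has density $\Id+X_e$ with $X_e$ Hermitian and centred, and $\psi(\rho_e)=\|X_e\|$.

On a star, the cross terms in Lemma \ref{lem:square} vanish because each leaf lies on only one edge. On a general graph, such expansions receive contributions from cycles. We avoid them by treating the centred operators at each site as bosonic modes. There is a global Gaussian state with the desired pair correlations, and its two-site marginals are explicit. We map it back to the spaces $\mathrm H_v$ by local channels, which reproduces each $X_e$ up to a small error. A convexity argument then removes the error.

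\subsection{An operator-norm estimate}

Let $L_v$ be the space of operators on $\mathrm H_v$, with inner product $\langle a,b\rangle=\varphi_v(ba^\dagger)$. Denote by $\Omega$ the identity, viewed as a unit vector of $L_v$, and put $K_v=\Omega^\perp=\ker\varphi_v$. Define a linear map from operators on $L_v$ to operators on $\mathrm H_v$ by
\[ \Lambda(\ketbra ab)=ab^\dagger. \]
It is completely positive, and $\varphi_v(\Lambda(S))=\tr S$. In particular, $\tr S\leq\|\Lambda(S)\|$ for $S\geq0$.

Fix an orthonormal basis of each $K_v$. The centred operators on $\mathrm H_u\otimes\mathrm H_v$ are the elements $Y$ of $K_u\otimes K_v$. We write $[Y]$ for the coefficient matrix of $Y$, with rows indexed by the basis of $K_u$. Expanding in the bases gives
\begin{equation}\label{eq:coef}
\Lambda\big([Y][Y]^\dagger\big)=E_v(YY^\dagger),\qquad [(S\otimes T)Y]=S\,[Y]\,T^{\mathsf T},
\end{equation}
where $S$ and $T$ act on $K_u$ and $K_v$. The notation $\|Y\|$ always refers to the operator norm on $\mathrm H_u\otimes\mathrm H_v$. The next lemma is what keeps the dimensions out of our estimates.

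\begin{lemma}\label{lem:cb}
If $S\geq0$ acts on $K_u$ and $Z\in K_u\otimes K_v$, then $\|(S\otimes\id)Z\|\leq\|\Lambda(S)\|\,\|Z\|$.
\end{lemma}

\begin{proof}
Write $S=\sum_r\ketbra{s_r}{s_r}$. Then $(S\otimes\id)Z=\sum_rs_r\otimes z_r$ with $z_r=E_u(Zs_r^\dagger)$. The Kadison--Schwarz inequality for $E_u$ gives
\[ \sum_rz_r^\dagger z_r\leq\sum_rE_u(s_rZ^\dagger Zs_r^\dagger)\leq\|Z\|^2(\tr S)\,\Id\leq\|Z\|^2\|\Lambda(S)\|\,\Id. \]
Now use $\|\sum_rs_r\otimes z_r\|\leq\|\sum_rs_rs_r^\dagger\|^{1/2}\|\sum_rz_r^\dagger z_r\|^{1/2}$ and $\sum_rs_rs_r^\dagger=\Lambda(S)$.
\end{proof}

\subsection{Rounding a Gaussian state}

\begin{proposition}\label{prop:round}
Consider a triangle-free graph with invertible reference states at its vertices. Let $X_e$ be centred Hermitian operators on its edges, with $\|X_e\|\leq\e_e$ and $\sum_{e\ni v}\e_e^2\leq1/25$ for every $v$. Then there is a global state whose one-site marginals are the reference states, and whose marginal on each edge $e$ has density
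\[ \Id+q_e(X_e+R_e),\qquad\text{where }q_e\geq3/2\text{ and }\|R_e\|\leq\e_e/3. \]
\end{proposition}

\begin{proof}
Put $t=1/25$.

\smallskip\noindent\textit{The Gaussian state.}
Let $\mathbf M$ be the complex symmetric matrix, indexed by the basis of $\bigoplus_vK_v$, whose block $M_{uv}$ is $[X_{uv}]$ if $uv$ is an edge and $0$ otherwise. Put $\mathbf N=\mathbf M\mathbf M^\dagger$. Let $\mathcal F_v$ be the bosonic Fock space over $K_v$, and let $c_i$ be the annihilation operators of the basis vectors. By Lemma \ref{lem:exist}, there is a mean-zero Gaussian state $\chi$ on $\bigotimes_v\mathcal F_v$ with
\[ \tr(\chi\,c_ic_j)=\mathbf M_{ij},\qquad\tr(\chi\,c_j^\dagger c_i)=\mathbf N_{ij}. \]
The diagonal blocks of $\mathbf N$ are $N_u=\sum_wM_{uw}M_{uw}^\dagger$. By \eqref{eq:coef},
\begin{equation}\label{eq:N}
\Lambda(N_u)=\sum_{w\sim u}E_w(X_{uw}^2)\leq t\,\Id,\qquad\text{hence }\tr N_u\leq t.
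\end{equation}
The two ends of an edge $uv$ have no common neighbour, so the $(u,v)$ block of $\mathbf N$ vanishes. This is the only use of triangle-freeness.

Let $\Pi$ be the projection of $\mathcal F_v$ onto the vectors with at most one particle. We identify its range with $\C\Omega\oplus K_v=L_v$. Lemma \ref{lem:gauss} gives, for each vertex $v$,
\begin{equation}\label{eq:one}
\Pi\chi_v\Pi=p_v\big(\ketbra\Omega\Omega+S_v\big),\qquad 0\leq S_v\leq N_v,\qquad e^{-\tr N_v}\leq p_v\leq1.
\end{equation}
Fix an edge $uv$, and write $X=X_{uv}$, $M=[X]$ and $\e=\e_{uv}\leq1/5$. The same lemma gives
\begin{equation}\label{eq:two}
\Pi^{\otimes2}\chi_{uv}\Pi^{\otimes2}=p\Big(\ketbra{\Omega^{\otimes2}+Y}{\Omega^{\otimes2}+Y}+T_u\otimes\ketbra\Omega\Omega+\ketbra\Omega\Omega\otimes T_v+T_u\otimes T_v\Big),
\end{equation}
where
\begin{gather}
Y=\big((1-T_u)\otimes(1-S_v)\big)X,\qquad 1-\tr(MM^\dagger)\leq p_up_v/p\leq1,\label{eq:Y}\\
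0\leq T_u\leq S_u,\qquad S_u-T_u\leq(1-S_u)MM^\dagger(1-S_u).\label{eq:T}
\end{gather}
The relations \eqref{eq:T} also hold at $v$, with $M^{\mathsf T}$ in place of $M$.

\smallskip\noindent\textit{The local maps.}
For a trace-class operator $Z$ on $\mathcal F_v$, set
\[ \Theta_v(Z)=\Lambda(\Pi Z\Pi)+\tr\big((1-\Pi)Z\big)\Id. \]
This map is completely positive and $\varphi_v\circ\Theta_v=\tr$. So $(\bigotimes_v\Theta_v)(\chi)$ is the density of a state, and the densities of its marginals are the images of the marginals of $\chi$.

Put $\Lambda^\circ(S)=\Lambda(S)-(\tr S)\Id$. Then $\Theta_v(Z)=\Lambda^\circ(\Pi Z\Pi)+(\tr Z)\Id$ and $\Lambda^\circ(\ketbra\Omega\Omega)=0$. Also, $\|\Lambda^\circ(S)\|\leq\|\Lambda(S)\|$ for $S\geq0$. By \eqref{eq:N} and \eqref{eq:one}, the one-site densities are
\[ D_v=\Id+p_v\Lambda^\circ(S_v)\leq(1+t)\Id. \]
The density on $uv$ is $D_u\otimes D_v+C$, where $C=(\Theta_u\otimes\Theta_v)(\chi_{uv}-\chi_u\otimes\chi_v)$. Both partial traces of $\chi_{uv}-\chi_u\otimes\chi_v$ vanish. Hence $C$ is centred, and \eqref{eq:one} and \eqref{eq:two} yield
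\begin{equation}\label{eq:C}
\frac Cp=Y+Y^\dagger+(\id-E_u)(\id-E_v)(YY^\dagger)+\Lambda^\circ(T_u)\otimes\Lambda^\circ(T_v)-\frac{p_up_v}{p}\,\Lambda^\circ(S_u)\otimes\Lambda^\circ(S_v).
\end{equation}

\smallskip\noindent\textit{The error.}
By \eqref{eq:N}, the images under $\Lambda$ of $S_u,S_v,T_u,T_v$ all have norm at most $t$. Lemma \ref{lem:cb}, applied on each side in \eqref{eq:Y}, gives
\[ \|Y-X\|\leq(2t+t^2)\e,\qquad\|Y\|\leq(1+t)^2\e. \]
The term involving $YY^\dagger$ in \eqref{eq:C} is the difference of the positive operators $(\id+E_uE_v)(YY^\dagger)$ and $(E_u+E_v)(YY^\dagger)$. Its norm is therefore at most $2(1+t)^4\e^2$. Next, \eqref{eq:T}, \eqref{eq:coef} and Lemma \ref{lem:cb} give
\[ \|\Lambda^\circ(S_u-T_u)\|\leq\big\|\big((1-S_u)\otimes\id\big)X\big\|^2\leq(1+t)^2\e^2, \]
and likewise at $v$. Since $\tr(MM^\dagger)\leq\e^2$, the last two terms of \eqref{eq:C} together have norm at most $(2t(1+t)^2+t^2)\e^2$. Altogether,
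\begin{equation}\label{eq:error}
\Big\|\frac Cp-2X\Big\|\leq2(2t+t^2)\e+\big(2(1+t)^4+2t(1+t)^2+t^2\big)\e^2\leq0.164\,\e+2.43\,\e^2\leq\frac23\,\e.
\end{equation}

\smallskip\noindent\textit{Restoring the one-site marginals.}
At each vertex, apply the map
\[ Z\longmapsto\frac Z{1+t}+\varphi_v(Z)\Big(\Id-\frac{D_v}{1+t}\Big). \]
It is completely positive, preserves $\varphi_v$, sends $D_v$ to $\Id$, and divides the elements of $K_v$ by $1+t$. The one-site densities become $\Id$, and the density on $uv$ becomes $\Id+C/(1+t)^2$. Set $q_e=2p/(1+t)^2$ and $R_e=C/(2p)-X$. Then $\|R_e\|\leq\e/3$ by \eqref{eq:error}. Since $p\geq p_up_v\geq e^{-2t}$, we also have $q_e\geq2e^{-4t}\geq3/2$.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{th:graph}
Consider a finite triangle-free graph, with a number $\e_e\in[0,1]$ on each edge.
\begin{enumerate}
\item If $\sum_{e\ni v}\e_e^2\leq1/25$ for every vertex $v$, then every locally consistent family with $\psi(\rho_e)\leq\e_e$ is compatible, whatever the finite local dimensions and the one-site marginals.
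\item If $\sum_{e\ni v}\e_e^2>1$ for some vertex $v$, then some locally consistent family with $\psi(\rho_e)\leq\e_e$ is not compatible.
\item If the graph is a star, then (1) holds with $1$ in place of $1/25$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), take the one-site marginals as reference states. Work in the real vector space of families $(X_e)$ of centred Hermitian operators. Let $\mathcal K$ be the set of families for which some global state has edge densities $\Id+X_e$. It is compact and convex. We must show that it contains $\mathcal B=\{(X_e):\|X_e\|\leq\e_e\text{ for all }e\}$.

Let $\ell=\sum_e\ell_e$ be a linear functional, and let $\|\ell_e\|_*$ be the dual norm of $\ell_e$. Choose $(X_e)\in\mathcal B$ with $\ell_e(X_e)=\e_e\|\ell_e\|_*$. Proposition \ref{prop:round} provides an element of $\mathcal K$, and the operators $R_e$ in it are necessarily centred and Hermitian. Therefore
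\[ \max_{\mathcal K}\ell\geq\sum_eq_e\,\ell_e(X_e+R_e)\geq\sum_e\frac32\cdot\frac23\,\e_e\|\ell_e\|_*=\max_{\mathcal B}\ell. \]
By the separation theorem, $\mathcal B\subset\mathcal K$.

For (2), place traceless, pairwise anticommuting Hermitian unitaries $(\xi_e)_{e\ni v}$ at $v$, and a qubit at every other vertex. For $e\ni v$, let $O_e=\xi_e\otimes\operatorname{diag}(1,-1)$ act on $e$, and take $\rho_e$ proportional to $\Id+\e_eO_e$. Take maximally mixed states on the other edges. The $O_e$ anticommute, so $\sum_{e\ni v}\e_eO_e$ has norm $(\sum_{e\ni v}\e_e^2)^{1/2}$. In a global state it would have the larger expectation $\sum_{e\ni v}\e_e^2$, which is impossible.

For (3), let $\Id+X_j$ be the edge densities. The operator
\[ \frac12\Big(\Id+\sum_jX_j\Big)^2+\frac12\Big(\Id-\sum_jX_j^2\Big)=\Id+\sum_jX_j+\frac12\sum_{i\neq j}X_iX_j \]
is positive. Applying the maps $E_w$ at all the leaves but the $j$-th gives $\Id+X_j$.
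\end{proof}

\section{Extending both parties, and local Hamiltonians}\label{sec:two-sided}

A state $\rho$ is \textit{$(k,k)$-extendible} if some state on $\A^{\otimes k}\otimes\B^{\otimes k}$ has marginal $\rho$ on all $k^2$ pairs $\A_i\B_j$. Exact criteria are known for symmetric families such as Werner states \cite{JSZ}. The next theorem shows that, by three different measures, this test gains at most a constant factor over the one-sided test.

As in \cite{Lan}, the mean width of a set $\mathcal K$ of states on $\C^d\otimes\C^d$ is $\mathbf E\sup_{\rho\in\mathcal K}\tr(G\rho)/\mathbf E\|G\|_2$. Here $G$ is a GUE matrix with entries of variance $1$, so that its Hilbert--Schmidt norm satisfies $\mathbf E\|G\|_2\sim d^2$.

\begin{theorem}\label{th:two-sided}
Fix $k\geq2$. Every state with $\psi(\rho)\leq1/(5\sqrt k)$ is $(k,k)$-extendible. Consequently:
\begin{enumerate}
\item Every state with $\kappa(\rho)\leq1+1/(11\sqrt k)$ is $(k,k)$-extendible.
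\item If $d\to\infty$ and $s/d^2\to c\in[121k,\infty)$, then $\rho\sim\mu_{d^2,s}$ is $(k,k)$-extendible with probability tending to $1$.
\item As $d\to\infty$, the set of $(k,k)$-extendible states on $\C^d\otimes\C^d$ has mean width at least $(1-o(1))/(10\sqrt k\,d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{th:graph}(1) for the complete bipartite graph.

For (1), let $[a,b]\ni1$ be the convex hull of the spectrum of $d_\A d_\B\,\rho$, and $\kappa=b/a$. The spectra of $d_\A\rho_\A$ and $d_\B\rho_\B$ also lie in $[a,b]$. Since $b/a^2\leq\kappa^2$ and $a/b^2\geq\kappa^{-2}$, we get
\[ \psi(\rho)\leq\kappa^2-1\leq\frac2{11\sqrt k}+\frac1{121k}<\frac1{5\sqrt k}. \]

For (2), the marginals of $\rho$ have law $\mu_{d,ds}$, so $d\rho_\A$ and $d\rho_\B$ tend to $\Id$ in operator norm, in probability. The extreme eigenvalues of $d^2\rho$ tend to $(1\pm c^{-1/2})^2$. Thus $\psi(\rho)\leq2/\sqrt c+1/c+o(1)$, and the same numerical inequality applies.

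For (3), use maximally mixed reference states and let $G^\circ=(\id-E_\A)(\id-E_\B)G$. The operators $E_\A G$ and $E_\B G$ are GUE matrices of size $d$ divided by $\sqrt d$, so $\|G-G^\circ\|$ is bounded in probability. Hence $\|G^\circ\|/d\to2$ and $\|G^\circ\|_2/d^2\to1$ in probability. The state $\rho=d^{-2}\big(\Id+G^\circ/(5\sqrt k\,\|G^\circ\|)\big)$ is $(k,k)$-extendible, and
\[ \tr(G\rho)=\tau(G)+\frac{\|G^\circ\|_2^2}{5\sqrt k\,d^2\,\|G^\circ\|}. \]
The first term has mean zero. By Fatou's lemma, the second has mean at least $(1-o(1))\,d/(10\sqrt k)$.
\end{proof}

Two-sided extendibility implies $k$-extendibility. So (1) has the right order in $k$ by Theorem \ref{th:abs}, and so do (2) and (3) by the results of \cite{Lan} recalled in the introduction.

Theorem \ref{th:graph} also has a dual form. Up to an additive constant, any two-local Hamiltonian can be written as $H=\sum_vh_v+\sum_eh_e$, where the $h_v$ are traceless and both partial traces of each $h_e$ vanish.

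\begin{theorem}\label{th:ham}
Let $H$ be as above, on a graph of maximum degree $\Delta\geq1$ with arbitrary finite local dimensions. Put $\mathcal E=\frac1{20\sqrt\Delta}\sum_e\tau|h_e|$. Then $\lambda_{\max}(H)-\lambda_{\min}(H)\geq\mathcal E$. If the graph is triangle-free, then $\lambda_{\min}(H)\leq-\mathcal E$.
\end{theorem}

\begin{proof}
Use maximally mixed reference states and set $\e=1/(5\sqrt\Delta)$. Let $X_e$ maximise $\tau(h_eX_e)$ among the centred Hermitian operators of norm at most $\e$, and call the maximum $m_e$. The candidate $\frac\e4(\id-E_u)(\id-E_v)\operatorname{sgn}(h_e)$, for $e=uv$, shows that $m_e\geq\frac\e4\tau|h_e|$. Thus $\sum_em_e\geq\mathcal E$. In the triangle-free case, Theorem \ref{th:graph} gives a state with edge densities $\Id-X_e$. Taking it maximally mixed on isolated vertices, its energy is $-\sum_em_e$.

In general, choose a bipartition of the vertices whose cut edges carry at least half of $\sum_em_e$. Run the construction of Proposition \ref{prop:round} on the graph of cut edges, once with $(X_e)$ and once with $(-X_e)$. The matrix $\mathbf N$ and the local maps are the same in both runs, and $\mathbf M$ vanishes within each side. The two resulting states therefore have the same marginal on each side. On a cut edge, $|\tau(h_eR_e)|\leq m_e/3$, so $h_e$ has expectation at least $m_e$ in the first state and at most $-m_e$ in the second. The two energies differ by at least $\sum_em_e$.
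\end{proof}

For qubits, Harrow and Montanaro \cite{HM} obtained a lower bound of this order on $\|H\|$, for any fixed locality, by means of product states. Their constants deteriorate with the local dimension. This is unavoidable for product states: for a single GUE term on $\C^d\otimes\C^d$, they reach only a fraction of order $d^{-1/2}$ of the norm \cite{AS}.

\section{Miscellaneous questions}\label{sec:misc}

\subsection{What if the extension has to be Bose-symmetric?}

Suppose that the extension must be supported on $\A\otimes\operatorname{Sym}^k(\B)$. The dimension-free scale then drops from $1/\sqrt k$ to $1/k$.

The optimal cloner \cite{Wer} has Bose-symmetric output, and each clone is depolarised with shrinking factor $\eta=(k+d_\B)/(k(d_\B+1))\geq1/k$. If $\kappa(\rho)\leq k/(k-1)$, then $\eta^{-1}(\rho-(1-\eta)\rho_\A\otimes\Id/d_\B)$ is a state, and cloning its $\B$ part extends $\rho$.

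Conversely, let $\A=\B=\C^d$. On $\A\otimes\operatorname{Sym}^k(\B)$, the operator $(\Id+\sum_jF_{\A\B_j})/(k+1)$ is a projection. A Bose-symmetric extension therefore forces $\tr(F\rho)\geq-1/k$. For large $d$, this excludes the state proportional to $\Id-\e F$ whenever $1/k<\e\leq1$. So the optimal condition number lies between $k/(k-1)$ and $(k+1)/(k-1)$. We do not know its exact value.

\subsection{What about graphs with triangles?}

Theorem \ref{th:graph}(1) fails without an assumption on the graph. Indeed, $\Delta+1$ uniform random signs cannot have all their pairwise correlations equal to $-\e$ unless $\e\leq1/\Delta$, since their sum has nonnegative variance. It would be interesting to know whether, up to constants, positivity of the covariance matrix is the only further obstruction on general graphs. The best constant for triangle-free graphs, which lies in $[1/25,1]$, also remains open.

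\appendix

\section{Moments of a GUE matrix with anticommuting entries}\label{app:wick}

Semicircular limits for matrices with fermionic entries are known (see \cite{Shl}). We include the short argument for our model.

\begin{lemma}\label{lem:wick}
As $m\to\infty$, the spectral distribution of the matrix $G$ in \eqref{eq:G} converges weakly to the semicircle law on $[-2,2]$.
\end{lemma}

\begin{proof}
Conjugation by $\xi_0$ sends $G$ to $-G$, so the odd moments vanish. In $\tau(\xi_{a_1}\cdots\xi_{a_{2p}})$, anticommute the first factor to the end and use cyclicity. By induction, this gives the fermionic Wick formula
\[ \tau(\xi_{a_1}\cdots\xi_{a_{2p}})=\sum_\pi(-1)^{\operatorname{cr}(\pi)}\prod_{\{i,j\}\in\pi}\delta_{a_ia_j}, \]
where $\pi$ ranges over the pairings of $\{1,\ldots,2p\}$ and $\operatorname{cr}(\pi)$ counts crossings. Replacing the $\xi_a$ by independent standard Gaussians would remove the signs and turn $G$ into a normalised GUE matrix of size $m$. The genus expansion of the latter \cite[Lecture 22]{NS} thus gives, pairing by pairing,
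\[ \tau(G^{2p})=\sum_\pi(-1)^{\operatorname{cr}(\pi)}\,m^{\sharp(\gamma\pi)-p-1}, \]
where $\gamma=(1\,2\,\cdots\,2p)$ and $\sharp$ counts cycles. The exponent is $0$ for non-crossing pairings and negative otherwise. The even moments therefore converge to the Catalan numbers. The semicircle law is determined by its moments, so weak convergence follows.
\end{proof}

\section{Marginals of bosonic Gaussian states}\label{app:gauss}

We use two standard facts about finitely many modes (see \cite{Ser}). First, a mean-zero Gaussian state is determined by its second moments, and its marginals are Gaussian. Second, let $e(\alpha)=\exp(\sum_i\alpha_ic_i^\dagger)\Omega$ for $\alpha\in\C^n$. For such a state $\chi$, the Husimi function $\pi^{-n}e^{-|\alpha|^2}\langle e(\alpha),\chi\,e(\alpha)\rangle$ is the mean-zero Gaussian probability density with
\[ \mathbf E\,\alpha_i\alpha_j=\tr(\chi\,c_ic_j),\qquad\mathbf E\,\alpha_i\bar\alpha_j=\delta_{ij}+\tr(\chi\,c_j^\dagger c_i). \]

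\begin{lemma}\label{lem:exist}
For every complex symmetric matrix $\mathbf M$, there is a mean-zero Gaussian state $\chi$ with $\tr(\chi\,c_ic_j)=\mathbf M_{ij}$ and $\tr(\chi\,c_j^\dagger c_i)=(\mathbf M\mathbf M^\dagger)_{ij}$.
\end{lemma}

\begin{proof}
By the Takagi factorisation, $\mathbf M=U\operatorname{diag}(m_r)U^{\mathsf T}$ with $U$ unitary and $m_r\geq0$. After the change of modes given by $U$, it suffices to treat a single mode, with moments $m$ and $m^2$. These correspond to uncorrelated quadratures of variances $\frac12+m^2\pm m>0$. Their product is $\frac14+m^4\geq\frac14$, so the uncertainty relation holds and the state exists.
\end{proof}

\begin{lemma}\label{lem:gauss}
The state $\chi$ in the proof of Proposition \ref{prop:round} satisfies \eqref{eq:one}--\eqref{eq:T}.
\end{lemma}

\begin{proof}
The diagonal blocks of $\mathbf M$ vanish, so the Husimi density of $\chi_v$ is circular Gaussian with covariance $1+N_v$. Hence
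\[ \langle e(\alpha),\chi_v\,e(\alpha)\rangle=p_v\exp(\alpha^\dagger S_v\alpha),\qquad p_v=\det(1+N_v)^{-1},\qquad S_v=1-(1+N_v)^{-1}. \]
Since $\Pi e(\alpha)=\Omega+\alpha$, keeping the terms of degree at most one in each of $\alpha$ and $\bar\alpha$ gives \eqref{eq:one}.

For an edge $uv$, let $\alpha$ and $\beta$ be the Husimi variables at $u$ and $v$. The $(u,v)$ block of $\mathbf N$ also vanishes, so $z=(\alpha,\bar\beta)$ is circular Gaussian, with covariance
\[ \Sigma=\begin{pmatrix}P&M\\M^\dagger&Q\end{pmatrix},\qquad P=1+N_u,\qquad Q=1+N_v^{\mathsf T}. \]
We have $N_u\geq MM^\dagger$ and $N_v^{\mathsf T}\geq M^\dagger M$. The Schur complements $P'=P-MQ^{-1}M^\dagger$ and $Q'=Q-M^\dagger P^{-1}M$ thus satisfy $1\leq P'\leq P$ and $1\leq Q'\leq Q$. Block inversion gives
\[ 1-\Sigma^{-1}=\begin{pmatrix}T_u&[Y]\\ [Y]^\dagger&T_v^{\mathsf T}\end{pmatrix},\qquad T_u=1-P'^{-1},\qquad T_v^{\mathsf T}=1-Q'^{-1},\qquad[Y]=P'^{-1}MQ^{-1}. \]
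With $p=1/\det\Sigma$, it follows that
\[ \big\langle e(\alpha)\otimes e(\beta),\chi_{uv}\,e(\alpha)\otimes e(\beta)\big\rangle=p\exp\big(\alpha^\dagger T_u\alpha+\beta^\dagger T_v\beta+\langle\alpha\otimes\beta,Y\rangle+\langle Y,\alpha\otimes\beta\rangle\big). \]
The terms of degree at most one in each of $\alpha,\bar\alpha,\beta,\bar\beta$ add up to
\[ p\Big(|1+\langle\alpha\otimes\beta,Y\rangle|^2+\alpha^\dagger T_u\alpha+\beta^\dagger T_v\beta+(\alpha^\dagger T_u\alpha)(\beta^\dagger T_v\beta)\Big), \]
which is \eqref{eq:two}.

We have $[Y]=(1-T_u)M(1-S_v)^{\mathsf T}$, which by \eqref{eq:coef} is the formula for $Y$ in \eqref{eq:Y}. Moreover, $p_up_v/p=\det(1-J)$ with $J=P^{-1/2}MQ^{-1}M^\dagger P^{-1/2}$. Since $0\leq J\leq1$ and $\tr J\leq\tr(MM^\dagger)$, this determinant lies between $1-\tr(MM^\dagger)$ and $1$.

Finally, $1\leq P'\leq P$ gives $0\leq T_u\leq S_u$, and the Woodbury identity gives
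\[ S_u-T_u=P'^{-1}-P^{-1}=P^{-1}MQ'^{-1}M^\dagger P^{-1}\leq P^{-1}MM^\dagger P^{-1}. \]
This is \eqref{eq:T}. Exchanging $u$ and $v$ replaces $M$ by $M^{\mathsf T}$ and gives the same relations at $v$.
\end{proof}

\end{document}
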